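\documentclass[aps,pre,onecolumn]{revtex4}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Typical and worst coupling signs in diluted $p$-spin models and
XORSAT problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how much the frustration of a diluted $p$-spin model depends on
the signs of its couplings, once a typical random hypergraph has been
fixed.  For $p\ge3$ and any connectivity we prove that random signs
move the ground state energy by $O(1)$ only, and that a diverging
number of random sign flips makes the old and new ground states
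orthogonal.  Above the XORSAT threshold both statements are sharp.  We
then let the couplings be arbitrary.  For $p\ge2$ and any
connectivity, with probability tending to one, no choice of couplings
in $[-1,1]$ has a ground state energy exceeding by more than $o(N)$
the one obtained by randomizing its signs.  The same holds for the
free energy at any fixed temperature.  No assumption on replica
symmetry breaking is made.
\end{abstract}

\maketitle

\section{Introduction}

The diluted $p$-spin model, known at zero temperature as random
$p$-XORSAT, is among the best understood glassy systems of finite
connectivity.  With $N$ spins, $M=\gamma N$ interactions and $p\ge3$,
its ground states (GS) break into clusters at a density $\gamma_d$ and
become frustrated at a larger density $\gamma_c$
\cite{MRZ,CDMM,DM,PS}.  Much less is known above $\gamma_c$.  For
$p=3$ the cavity method predicts one step of replica symmetry breaking
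(RSB) up to $\gamma\simeq3.07$ and a more complicated phase beyond
\cite{MPR}.  For even $p$ a variational formula for the free energy
per spin has recently been proved \cite{PAN,OAI}.

M\'ezard, Ricci-Tersenghi and Zecchina \cite{MRZ} distinguish two
sources of disorder in this model, the hypergraph and the signs of the
couplings.  They observe that the signs act only through {\em
hyperloops}, which are sets of interactions covering each spin an even
number of times.  Below $\gamma_c$ there are no hyperloops, and the
system is then satisfiable whatever the signs.  Here we ask what is
left of this indifference to the signs in the frustrated phase.  On a
given hypergraph, how much does the GS energy vary with the signs?
Can an adversary who sees the hypergraph choose signs that are more
frustrated than random ones?

The first question has a short answer.  For $p\ge3$ all hyperloops are
of extensive size, and we deduce that the hypergraph determines the GS
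energy up to $O(1)$.  Above $\gamma_c$ the fluctuations are exactly of
this order, and their lower tail is exponential all the way down to
zero energy (Theorem~\ref{t:law}).  The GS themselves are very
sensitive to the signs: Their mean square overlap decays exponentially
in the {\em number} of flipped couplings (Theorem~\ref{t:chaos}).
These features are expected from the exponential density of states
which the cavity method assumes \cite{MP}.  We obtain them at every
$\gamma>\gamma_c$, including the range where the one-step solution is
unstable.

The answer to the second question is negative at the extensive scale,
for every $p\ge2$, every $\gamma$ and every temperature
(Theorem~\ref{t:worst}).  It remains negative if the adversary also
chooses the strengths of the couplings, or selects any
sub-hypergraph, so that the weighted hypergraph is no longer random.
In the language of codes, the covering radius of a random low-density
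generator-matrix code equals its mean distortion up to $o(N)$.  The
elementary bound, obtained by writing a sign vector as a product of
two typical ones, loses a factor 2.

Gauge symmetry was used to prove chaos by Chatterjee \cite{CHA}, and
in diluted models by Chen, Kim and Sen \cite{CKS}, who combine it with
the logarithmic distance between typical sites (see also \cite{CP}).
Section~\ref{s:typ} follows their method, with the size of hyperloops
in place of that distance.  The link between the dual distance of a
code and the spectral gap of its coset graph is classical \cite{DS},
and so is the passage from a gap to exponential tails \cite{AM}.
Regarding worst signs, the covering radius of {\em dense} random
linear codes is known \cite{BLI}, by an argument that needs dense
random generators.  For diluted models Zdeborov\'a and Boettcher
\cite{ZB} conjectured that on regular graphs a bias in the signs does
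not change the GS energy at zero magnetization, and Parisi and Rizzo
\cite{PR} studied large deviations with replicas.  We know of no
published result which identifies the worst case over all signs.


\section{Definition of the model}

The hypergraph $G$ has $N$ vertices and $M=\lfloor\gamma N\rfloor$
hyperedges, which are independent uniform sets of $p$ vertices.  For
$\sigma\in\{-1,1\}^N$ and a set $S$ of vertices we write
$\sigma_S=\prod_{i\in S}\sigma_i$.  Given couplings $J\in[-1,1]^M$, we
set
\begin{equation}
\mathcal{H}_J(\sigma)=\frac12\sum_{a\in G}\big(|J_a|-J_a\sigma_a\big),
\qquad U(J)=\min_\sigma\mathcal{H}_J(\sigma),\qquad
Z(J)=\sum_\sigma e^{-\beta\mathcal{H}_J(\sigma)} .
\end{equation}
For $J_a=\pm1$ the energy is the number of violated parity checks,
that is half the Hamiltonian of Ref.~\cite{MRZ}.  We denote by
$Z_\eps(J)$ the same sum restricted to $|\sum_i\sigma_i|\le\eps N$.

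The letter $s$ stands for a uniform vector of $M$ signs, and $sJ$ for
the couplings $s_aJ_a$.  The symbols $\E_s$, $\Prob_s$, $\Var_s$ refer
to $s$ at fixed $G$.  The GS energy of the usual spin glass is thus
$U(s)$.  ``With high probability'' (whp) means with probability
tending to 1 as $N\to\infty$ at fixed $p$ and $\gamma$.

We need one known fact on the threshold.  For $p\ge3$ and
$\gamma>\gamma_c$, the core left by leaf removal has whp at least $cN$
more hyperedges than vertices, for some $c>0$ \cite{MRZ,MOL,PS}.  At
most $2^{M-cN}$ sign vectors are then satisfiable, and so
$\Prob_s(U\le k)\le2^{-cN}\sum_{j\le k}\binom Mj$.  Therefore
\begin{equation}
U(s)\ge c'N\quad\text{whp, for some } c'=c'(p,\gamma)>0 .
\label{e:ext}
\end{equation}


\section{Random signs: fluctuations and chaos from hyperloops}
\label{s:typ}

In this section $p\ge3$.

\subsection{Gauge symmetry and hyperloops}

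For a set $F$ of hyperedges, let the {\em boundary} $\partial F$ be
the set of vertices of odd degree in $F$.  Hyperloops are the nonempty
sets with empty boundary.  Any function of the signs has a Fourier
expansion $f(s)=\sum_F\hat f(F)\prod_{a\in F}s_a$.  The gauge
transformation $s_a\to s_a\tau_a$, with $\tau\in\{-1,1\}^N$,
multiplies the term $F$ by $\tau_{\partial F}$.  Hence, if every gauge
transformation multiplies $f$ by $\tau_S$,
\begin{equation}
\hat f(F)=0\quad\text{unless}\quad\partial F=S .
\label{e:gauge}
\end{equation}
This applies to $U$ and $\log Z$ with $S=\emptyset$, and to the Gibbs
average of $\sigma_S$ at any temperature.  The next lemma is a
standard expansion estimate.

\begin{lemma}\label{l:exp}
There is $\delta=\delta(p,\gamma)\in(0,1)$ such that whp every $F$
with $|F|\le\delta M$ has $|\partial F|\ge|F|/2$.
\end{lemma}

\pf If $f$ hyperedges cover $v$ vertices, at least $2v-pf$ of these
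have degree one.  So $|\partial F|<f/2$ forces $pf-v>5f/4$ of the $pf$
indices to repeat an earlier one.  The expected number of such sets of
size $f$ is at most $\binom Mf2^{pf}[pf/(N-p)]^{5f/4}\le
[C(f/N)^{1/4}]^f$.  For small $\delta$ the sum over $1\le f\le\delta
M$ tends to zero. \eop

\subsection{Distribution of the ground state energy}

Let $\bar U$ be an integer median of $U(s)$ at fixed $G$.

\begin{theorem}\label{t:law}
Let $p\ge3$ and $\gamma>0$.  Whp $G$ satisfies, for all
$J\in[-1,1]^M$, $\beta>0$ and integers $k\ge0$,
\begin{equation}
\Var_sU(sJ)\le\frac1{4\delta},\qquad
\Var_s\log Z(sJ)\le\frac{\beta^2}{4\delta},\qquad
\Prob_s\big(|U(s)-\bar U|>k\big)\le(1-\delta)^k .
\end{equation}
If $\gamma>\gamma_c$, there is also $c=c(p,\gamma)>0$ such that whp
$\bar U\ge cN$ and
\begin{equation}
\Prob_s\big(U(s)=\bar U-k\big)\ge c^{\,k+1}\qquad(0\le k\le\bar U).
\label{e:lower}
\end{equation}
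In particular $\Var_sU(s)$ is then bounded away from zero.
\end{theorem}

\pf Let $s'$ be $s$ with one uniformly chosen sign flipped.  By
Eq.~(\ref{e:gauge}) and Lemma~\ref{l:exp}, the nonconstant terms of a
gauge invariant $f$ have $|F|>\delta M$.  Thus
\begin{equation}
\Var_sf\le\frac1{\delta M}\sum_F|F|\,\hat f(F)^2
=\frac1{4\delta}\,\E\big(f(s)-f(s')\big)^2 .
\label{e:poinc}
\end{equation}
One flip changes $U$ by at most 1 and $\log Z$ by at most $\beta$,
which gives the variance bounds.

Now set $P_j=\Prob_s(U=j)$ and $\phi_j=\Prob(U(s)=j,\,U(s')=j+1)$.
The pair $(s,s')$ is exchangeable, so Eq.~(\ref{e:poinc}) for the
indicator of $\{U\le j\}$ gives
\begin{equation}
\min(P_j,P_{j+1})\ge\phi_j\ge2\delta\,\Prob_s(U\le j)\,\Prob_s(U>j).
\label{e:flux}
\end{equation}
For $j<\bar U$ we get $P_j\ge\delta\,\Prob_s(U\le j)$, and for
$j\ge\bar U$ we get $P_{j+1}\ge\delta\,\Prob_s(U>j)$.  Both tails
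therefore shrink by a factor $1-\delta$ at each step.

For the lower bound we first note that $P_{\bar U}\ge\delta/4$.  This
is clear if $\Prob_s(U<\bar U)<1/4$, and follows from
Eq.~(\ref{e:flux}) otherwise.  Flipping a sign which is violated in
some GS lowers $U$ by one, so $P_{j-1}\ge\phi_{j-1}\ge(j/M)P_j$.  By
iteration $P_{\bar U-k}\ge(\delta/4)(\bar U/eM)^k$, and
Eq.~(\ref{e:ext}) concludes the proof. \eop

\subsection{Chaos and orthogonal low-lying states}

Let $s^t$ be obtained by flipping each sign of $s$ independently with
probability $t/M$, where $0\le t\le M/2$.  Let $\sigma$ and $\sigma'$
be independent uniform GS of $s$ and $s^t$, and let
$q_t=N^{-1}\sum_i\sigma_i\sigma_i'$.

\begin{theorem}\label{t:chaos}
For $p\ge3$ and $\gamma>0$ we have $\E q_t^2\le e^{-2\delta t}+o(1)$,
uniformly in $t$.  For $\gamma>\gamma_c$ and bounded $t$ we also have
$\E q_t^2\ge ce^{-t}-o(1)$, with $c=c(p,\gamma)>0$.  Above the
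threshold the overlap thus tends to zero if and only if $t\to\infty$.
\end{theorem}

\pf Let $g_{ij}(s)$ be the GS average of $\sigma_i\sigma_j$.  At fixed
$G$,
\begin{equation}
\E\,q_t^2=\frac1{N^2}\sum_{i,j}\sum_F(1-2t/M)^{|F|}\,\hat g_{ij}(F)^2 .
\end{equation}
The sets with $|F|>\delta M$ contribute at most $e^{-2\delta t}$.  By
Lemma~\ref{l:exp}, a smaller set with $\partial F=\{i,j\}$ has at most
4 hyperedges.  It is also connected.  Indeed each component has a
nonempty boundary, and a component whose boundary is a single vertex
would consist of one or two hyperedges, which is impossible.  The
expected number of pairs $i,j$ joined in this way is $O(N)$, and the
upper bound follows.

For the lower bound, add one more hyperedge $a$ with a random sign.
The energy increases exactly when all the old GS violate $a$, and then
$\langle\sigma_a\rangle^2=1$ for the old GS average.  By symmetry this
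has the same probability as the event that deleting a random hyperedge
lowers the energy of the larger system.  That probability is at least
$\E U/(M+1)\ge c$, by Eq.~(\ref{e:ext}).  So $\E q_0^2\ge\E q_0^p=
\E\langle\sigma_a\rangle^2-o(1)\ge c-o(1)$.  Finally $s^t=s$ with
probability $e^{-t}-o(1)$, independently of $G$ and $s$. \eop

It follows that nearly orthogonal states proliferate exponentially
above the GS.  For fixed $K\ge2$ and $\eps\in(0,1)$, with probability
at least $1-\eps-o(1)$ there are $K$ configurations with mutual
overlaps at most $\eps$ in modulus and energies at most
$U(s)+C\log(K/\eps)$, where $C=C(p,\gamma)$.  To see this, take the GS
of $K$ independent perturbations $s^t$ of the same $s$.  Some overlap
is too large with probability at most $K^2\eps^{-2}e^{-4\delta
t}+o(1)$.  Except with probability $Ke^{-t}$, each perturbation flips
at most $3t$ signs, so that its GS has energy at most $U(s)+6t$ for
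the signs $s$.  We then take $t$ to be a large multiple of
$\log(K/\eps)$.


\section{Arbitrary couplings: random signs are the worst ones}
\label{s:worst}

The tail bound of Theorem~\ref{t:law} leaves room for exponentially
many sign vectors with an extensive excess of energy.  We now show
that there are none.

\begin{theorem}\label{t:worst}
Fix $p\ge2$ and $\gamma,\beta,\eps>0$.  Whp $G$ satisfies,
simultaneously for all $J\in[-1,1]^M$,
\begin{equation}
U(J)\le\E_sU(sJ)+\eps N,\qquad
\log Z(J)\ge\log Z_\eps(J)\ge\E_s\log Z(sJ)-\eps N .
\label{e:main}
\end{equation}
\end{theorem}

On a tree any two sign vectors are gauge equivalent.  A good
configuration for typical signs can therefore be copied {\em locally}
onto arbitrary signs.  The difficulty is to show that these local
copies can be assembled into a global configuration.  We shall give a
condition on local statistics which guarantees this, and derive the
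condition from chaos.

We proceed in five steps: (A) reduction to bounded degrees and
definition of local statistics; (B) an entropy on trees, built from a
random order; (C) counting of the configurations with given
statistics; (D) resampling of a configuration, and an exponential form
of chaos; (E) transfer to arbitrary signs.

Several ingredients have a history.  The Bethe entropy below and its
use in first moment bounds come from Refs.~\cite{BOW,BC,BS}, and a
second moment criterion for the existence of configurations with given
statistics is proved in Ref.~\cite{BBS}.  Matchings with prescribed
local types appear in Refs.~\cite{BC,AV}.  Entropies relative to a
random past go back to Kieffer \cite{KIE} (see also \cite{AP}).  Our
choice of the past, and the telescoping sum in Lemma~\ref{l:B}, were
suggested by threshold saturation in spatially coupled codes
\cite{KRU,GMU}.

\subsection{Bounded degrees and local statistics}

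Since $-\beta U\le\log Z\le N\log2-\beta U$, the first inequality in
Eq.~(\ref{e:main}) follows from the second at large $\beta$.

We make three changes, each of which moves all energies by an
arbitrarily small multiple of $N$, uniformly in $J$.  We round the
couplings to a finite symmetric set not containing 0.  We let the $p$
indices of a hyperedge be independent, which alters $O(1)$ hyperedges
on average.  We delete all hyperedges containing a vertex of degree
larger than a big constant $D\ge p$.

We view the result as a factor graph, still called $G$.  It has $n$
{\em nodes} (variables and checks) and $m$ {\em links}, and whp
$n/D\le m\le Dn$.  Each node carries at most $D$ numbered {\em
half-links}.  Given the deleted hyperedges and the remaining degrees,
$G$ is a uniform matching of the half-links of the variables with
those of the checks.  We work in this ensemble from now on, and we
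replace $\eps N$ by $\eps n$ in Eq.~(\ref{e:main}) and in the
definition of $Z_\eps$.  The expected number of cycles of any fixed
length is $O(1)$.

A {\em marking} is a map from the nodes to a finite set.  Couplings
are markings, and so are spin configurations, which are blank on the
checks.  Unfolding $G$ from a node along non-backtracking paths gives
a rooted marked tree with numbered half-links.  Its law for a uniform
root is the {\em empirical law} of the marking.

A {\em process} is a law of such a tree, with root $o$, which is
unimodular \cite{AL}: $\E\sum_vf(o,v)=\E\sum_vf(v,o)$ for every
nonnegative function of the marked tree and two nodes.  Empirical laws
are processes.  Let $B_R(v)$ be the ball of radius $R\ge1$ in the
tree, and let $B_R(e)=B_R(u)\cap B_R(v)$ for a link $e=uv$.  Let $d_R$
be the total variation distance between the laws of $B_R(o)$.  The
space of processes is compact in the topology defined by the $d_R$.

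We shall often use the following {\em gluing property}.  Assign to
each node a marked ball of radius $R$.  This assigns to each half-link
a marked neighbourhood $B_R(e)$.  If a matching joins only half-links
with equal neighbourhoods, and each node takes the mark at the centre
of its ball, then the true balls of radius $R$ are the assigned ones.
This follows by induction on the depth of the branch seen through a
half-link.  For a given node only the links within distance $R$
matter.

Given a marking $b$, the {\em types} $\theta_v$ and $\theta_e$ of
depth $L$ are the neighbourhoods $B_L(v)$ and $B_L(e)$ marked by $b$.
A half-link has the type of its link.  We call a matching {\em
admissible} if it joins only half-links of equal type.  By the gluing
property, $G$ conditioned on all the node types is a uniform
admissible matching.

\subsection{Entropy along a random order}

Consider a process with two markings $b$ and $x$.  Attach independent
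standard Gaussian variables to the links and nodes of the tree.  The
{\em time} $t_w$ of a node $w$ is its own Gaussian plus the sum of the
Gaussians of the links from $o$ to $w$, counted positively from a
variable to a check and negatively otherwise.  A change of root shifts
all times equally.  Write $x_{<t}$ for the marks $x_w$ with $t_w<t$,
and define
\begin{equation}
h(x|b)=H\big(x_o\,\big|\,\text{tree},\,b,\,\text{times},\,x_{<t_o}\big).
\end{equation}
Here $H$ is the Shannon entropy, and $I$ will denote mutual
information.  Let $h_R(x|b)$ be the same entropy with the conditioning
restricted to $B_R(o)$.  It is a continuous function of the process,
and it decreases to $h(x|b)$ as $R\to\infty$.

For $L\ge R$, and types of depth $L$, the Bethe entropy is
\begin{equation}
\Phi_{R,L}=H\big(x_{B_R(o)}|\theta_o\big)
-\frac12\,\E\sum_{e\ni o}H\big(x_{B_R(e)}|\theta_e\big).
\label{e:bethe}
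\end{equation}
The last entropy is that of the law of $x$ around a link of the given
type.

\begin{lemma}\label{l:A}
Every process has $\Phi_{R,R}\le h_R(x|b)$.
\end{lemma}

\pf For $w\in B_R(v)$, let $\iota(v,w)$ be minus the logarithm of the
probability of $x_w$ given $\theta_v$, the order of the times, and the
earlier marks $x$ in $B_R(v)$.  Define $\iota(e,w)$ likewise.  Expand
the entropies in Eq.~(\ref{e:bethe}) by the chain rule and move the
root to $w$.  This gives
\[
\Phi_{R,R}=\E\Big[\sum_{v\in B_R(o)}\iota(v,o)
-\sum_{e\subset B_R(o)}\iota(e,o)\Big].
\]
Pair each $v\neq o$ with its link $e$ pointing towards $o$.  For each
fixed sequence of half-link numbers leading from $o$ to $v$, the term
$\iota(v,o)$ predicts $x_o$ from more information than $\iota(e,o)$,
so its mean is not larger.  The unpaired term $v=o$ has mean $h_R$.
\eop

We say that $x$ is {\em forgetful over} $b$ if the remote past carries
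no information.  Precisely, we ask that for almost every tree, $b$ and
times, the conditional law of $x$ satisfy
\begin{equation}
\lim_{t\to-\infty}H(x_A|x_{<t})=H(x_A)\qquad\text{for every finite
set of nodes } A .
\label{e:forget}
\end{equation}
By unimodularity this conditional law does not depend on the root.  In
the next two proofs all entropies refer to it.

\begin{lemma}\label{l:B}
If $x$ is forgetful over $b$, then $\lim_{L\to\infty}\Phi_{R,L}\ge
h(x|b)$ for every $R$.
\end{lemma}

\pf By martingale convergence the limit is
$\E[H(x_{B_R(o)})-\frac12\sum_{e\ni o}H(x_{B_R(e)})]$.  For
$\Delta>0$, a finite set $A$ and any set $V$ of nodes, define
\[
\varphi(A,V)=\E_{\rm times}\,\frac1\Delta\int
I\big(x_A\,;\,(x_w)_{w\in V,\;t_w<t+\Delta}\,\big|\,x_{<t}\big)\,dt .
\]
For all values of the times, the quantity being averaged lies between
0 and $H(x_A)$.

Split the tree into parts $V_0,\dots,V_d$, which are either a node and
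its branches or the two sides of a link.  We claim that
\begin{equation}
H(x_A)=\sum_j\varphi(A,V_j)+O(\Delta).
\label{e:split}
\end{equation}
Indeed $\Delta^{-1}\int I(x_A;x_{<t+\Delta}|x_{<t})\,dt$ telescopes to
$H(x_A)$, by Eq.~(\ref{e:forget}).  Expand the integrand by the chain
rule, one part after another.  The $j$-th term is the integrand of
$\varphi(A,V_j)$ with the times in $V_0,\dots,V_{j-1}$ lowered by
$\Delta$.  Up to a global shift of the times, this moves at most $D+1$
Gaussians by $\Delta$.  Their law changes by $O(\Delta)$ in total
variation, which proves the claim.

Let $V_e$ be the branch beyond a link $e\ni o$.  Since
$B_R(e)\subset B_R(o)$, we have
$\varphi(B_R(o),V_e)\ge\varphi(B_R(e),V_e)$.  Moreover
$\varphi(B_R(o),\{o\})$ is an average of $H(x_o|x_{<t})$ over times
$t\le t_o$, so its mean is at least $h(x|b)$.  Hence
\[
\E H(x_{B_R(o)})\ge h(x|b)+\E\sum_{e\ni o}\varphi(B_R(e),V_e)-O(\Delta).
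\]
By unimodularity the last mean is unchanged when $V_e$ is replaced by
its complement.  By Eq.~(\ref{e:split}) it therefore equals
$\frac12\E\sum_{e\ni o}H(x_{B_R(e)})+O(\Delta)$.  Let $\Delta\to0$.
\eop

\begin{lemma}\label{l:C}
Let a process carry a third marking $z$.  If $x$ is forgetful over $b$
and $h(x|b,z)\ge h(x|b)$, then $x$ and $z$ are independent given the
tree and $b$.
\end{lemma}

\pf The hypothesis gives $I(x_w;z|x_{<t_w})=0$ almost surely at the
root, and hence at every node.  Take $A=\{w_1,\dots,w_r\}$, and let
$y_t$ be the part of $x_{<t}$ outside $A$.  Given the other times,
those of $A$ have a positive density on $\mathbb{R}^r$.  We may thus
place $w_j$ at time $t$, the nodes $w_1,\dots,w_{j-1}$ before it and
the rest of $A$ after it.  This shows that
$I(x_{w_j};z|y_t,x_{w_1},\dots,x_{w_{j-1}})=0$ for almost every $t$.
Summing over $j$ gives $I(x_A;z|y_t)=0$.  Consequently $H(x_A|z)\ge
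H(x_A|y_t)$, which tends to $H(x_A)$ as $t\to-\infty$. \eop

\subsection{Counting configurations}

From now on $x$ is a spin configuration.  On a finite graph $h_R(x|b)$
is computed from the empirical law.

\begin{lemma}\label{l:U}
There are $a_n\to\infty$ and a set $\mathcal{E}$ of graphs, with
$\Prob(\mathcal{E})\le e^{-a_nn}$, such that the following holds for
$G\notin\mathcal{E}$.  For all $R\le a_n$, all markings $b$ with at
most $a_n$ values and all $\xi\ge0$,
\begin{equation}
\#\{x:\ h_R(x|b)\le\xi\}\le e^{n(\xi+1/a_n)} .
\label{e:upper}
\end{equation}
\end{lemma}

\pf Fix $R$, $b$, $\xi$ and an integer $K$, and condition on the types
of depth $R$.  A $K$-tuple $y$ of configurations from this set is a
marking with $h_R(y|b)\le K\xi$, by subadditivity of entropy.  Its
Bethe entropy is then at most $K\xi$, by Lemma~\ref{l:A}.

The tuple $y$ assigns a $y$-marked ball to each node.  There are
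polynomially many tables of frequencies for these balls.  For a given
table, the number of assignments is a product of multinomial
coefficients.  The probability that the admissible matching glues an
assignment correctly is a product of inverse multinomial coefficients.
By Stirling's formula the two products give the two terms of
Eq.~(\ref{e:bethe}).  Thus the $K$-th moment of the left side of
Eq.~(\ref{e:upper}) is at most $n^{O(1)}e^{nK\xi}$.

That side therefore exceeds $e^{n(\xi+\eta)}$ with probability at most
$n^{O(1)}e^{-K\eta n}$.  Since $K$ is arbitrary, this is smaller than
any exponential in $n$.  We sum over the exponentially many $b$ with a
given finite set of values and over a finite grid of
$\xi\in[0,\log2]$.  We then let the parameters vary slowly with $n$.
\eop

For forgetful processes this bound is attained.  Given a process
$\lambda$ with markings $(b,x)$, and a marking $b$ of $G$, let $X_k$
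be the set of $x$ such that the empirical law of $(b,x)$ is within
$1/k$ of $\lambda$ in the distance $d_k$.

\begin{proposition}\label{p:ext}
Suppose that $x$ is forgetful over $b$ under $\lambda$, and set
$h=h(x|b)$.  For every $k$ there is a neighbourhood of the
$\lambda$-law of $b$ such that whp {\em every} marking $b$ of $G$ with
empirical law in this neighbourhood has $|X_k|\ge e^{n(h-1/k)}$.
\end{proposition}

The marking $b$ may thus be chosen after seeing $G$.  The proof is
given in the Appendix.

\subsection{Resampling and exponential chaos}

Any process can be made forgetful by conditioning on its remote past.
Take a process with markings $(J,\sigma)$, fix the tree and $J$, and
consider the conditional law of $\sigma$.  Let $\Pi_t$ be the
sigma-field generated by $\sigma_{<t}$, and let $\Pi=\bigcap_t\Pi_t$.

Changing finitely many Gaussians moves all times by a bounded amount,
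and so leaves $\Pi$ unchanged.  By Kolmogorov's zero-one law, for each
local function $g$ the element $\E[g|\Pi]$ of $L^2$ is the same for
almost all times.  The law $\kappa$ of $\sigma$ given $\Pi$ is
therefore a function of the tree, $J$ and $\sigma$ alone.  It does not
depend on the root either.  Drawing $\sigma'$ from $\kappa$ we obtain
a process $(J,\sigma,\sigma')$, in which $\sigma$ and $\sigma'$ are
independent and identically distributed given $\Pi$.

\begin{lemma}\label{l:res}
The marking $\sigma'$ is forgetful over $(J,\sigma)$, and
$h(\sigma'|J,\sigma)=h(\sigma|J)$.
\end{lemma}

\pf Given the remote past of $\sigma'$, which is part of
$\sigma'_{<t}$, the two configurations are independent.  Hence
$H(\sigma'_A|\sigma,\sigma'_{<t})=H(\sigma_A|\Pi_t)$.  As
$t\to-\infty$ this tends to $H(\sigma_A|\Pi)=H(\sigma'_A|\sigma)$,
which is the first claim.  The second is the same identity with
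$A=\{o\}$ and $t=t_o$. \eop

The remote past could still single out a gauge.  We shall exclude this
with the following construction.  Let $J^*$ be any couplings chosen as
a function of $G$.  Draw $\sigma$ from the Gibbs measure of $sJ^*$.
Independently, obtain $J$ from $sJ^*$ by flipping each sign with a
fixed probability $\nu\in(0,1/2)$.

Fix an unmarked rooted ball $\mathsf{B}$ of radius $r$, and a set $S$
of its variables which is not the boundary of a finite set of checks.
This property depends only on $\mathsf{B}$, because the children of a
deepest check of $F$ belong to $\partial F$.  If $B_r(v)=\mathsf{B}$,
let $g_v(\sigma)$ be the product of the spins on the copy of $S$
around $v$.  Otherwise let $g_v=0$.  Define
$Q(\sigma,\sigma')=n^{-1}\sum_vg_v(\sigma)g_v(\sigma')$.

\begin{lemma}\label{l:chaos}
For every $\alpha>0$ there is $c>0$ such that whp $(G,J)$ satisfies
\[
\max_x\ \Prob\big(Q(\sigma,x)\ge\alpha\,\big|\,G,J\big)\le e^{-cn} .
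\]
\end{lemma}

\pf Let $\sigma^1,\sigma^2$ be independent copies of $\sigma$ given
$(G,J)$.  By Eq.~(\ref{e:gauge}), for every set $T$ of variables,
$\E[\sigma^1_T\sigma^2_T|G]\le(1-2\nu)^{2w(T)}$.  Here $w(T)$ is the
least size of a set $F$ with $\partial F=T$, or $\infty$ if there is
none.  So $\E[Q(\sigma^1,\sigma^2)^k|G]$ is at most the mean of
$(1-2\nu)^{2w(T)}$ over $k$ uniform nodes $v_1,\dots,v_k$.  In this
mean $T$ is the sum modulo 2 of their copies of $S$, and we count zero
if some $B_r(v_j)\neq\mathsf{B}$.

Take $r'>r$.  Call $v_j$ {\em isolated} if its ball of radius $r'$ in
$G$ is a tree and no other $v_i$ lies within distance $2r'$.  Around
an isolated node, a set $F$ with $\partial F=T$ meets every layer of
checks at depth strictly between $r$ and $r'$.  Otherwise the checks
of $F$ inside that layer would have boundary $S$.  Each isolated node
thus contributes at least $(r'-r)/2-1$ to $w(T)$.

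Call $v_j$ {\em crowded} if its ball is not a tree or if it lies
within $4r'$ of an earlier $v_i$.  Given the earlier nodes this has
probability at most $\eta=kD^{4r'+1}/n+o(1)$.  A node which is neither
isolated nor crowded has a later, crowded node within distance $2r'$,
and two such nodes cannot share it.  If fewer than $k/4$ nodes are
crowded, at least $k/2$ are therefore isolated.  We obtain
\[
\E[Q(\sigma^1,\sigma^2)^k|G]\le(1-2\nu)^{k[(r'-r)/2-1]}+2^k\eta^{k/4}.
\]
Take $r'$ large, and then $k$ even and close to a small multiple of
$n$.  The right side is at most $2(\alpha^2/4)^k$.  By Markov's
inequality, used twice, whp
$\Prob(Q(\sigma^1,\sigma^2)\ge\alpha^2/2\,|\,G,J)\le2^{-k/2}$.

Finally, condition both copies on $Q(\cdot,x)\ge\alpha$.  By the
Cauchy--Schwarz inequality $Q(\sigma^1,\sigma^2)$ then has mean at
least $\alpha^2$, so it reaches $\alpha^2/2$ with probability at least
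$\alpha^2/2$.  Hence $\Prob(Q(\sigma,x)\ge\alpha|G,J)^2\le
2^{1-k/2}\alpha^{-2}$. \eop

\subsection{Transfer to arbitrary signs}

We can now prove Theorem~\ref{t:worst}.  Suppose that, with
probability not tending to zero, there are couplings $J^*=J^*(G)$ with
\begin{equation}
\log Z_\eps(J^*)<\E_s\log Z(sJ^*)-\eps n .
\label{e:bad}
\end{equation}
Construct $\sigma$ and $J$ from $J^*$ as above, with
$2\nu\beta\le\eps/8$.  By compactness there is a process $\lambda$,
with markings $(J,\sigma,J^*)$, having the following property.  For
each neighbourhood of $\lambda$, the probability that
Eq.~(\ref{e:bad}) holds and that the empirical law lies in this
neighbourhood does not tend to zero.  Under $\lambda$, let
$h=h(\sigma|J)$, let $u$ be the energy per node of $\sigma$ for the
couplings $J$, and let $\kappa$ and $\sigma'$ be as in
Lemma~\ref{l:res}.

{\em The remote past selects no gauge.}  We claim that almost surely
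$\sigma'_S$ has mean zero under $\kappa$, for every finite $S$ which
is not the boundary of a finite set of checks.  Otherwise, for some
pair $(\mathsf{B},S)$,
\[
\E\,g_o(\sigma)g_o(\sigma')=\E\big(\E[g_o(\sigma)|\Pi]\big)^2=2\alpha>0 .
\]
Take $c$ from Lemma~\ref{l:chaos}, and $R$ with
$h_R(\sigma|J)<h+c/4$ under $\lambda$.  Apply Proposition~\ref{p:ext}
to $\sigma'$ over $b=(J,\sigma)$, with $k$ large.  It shows that every
$\sigma$ whose empirical law with $J$ is close enough to $\lambda$ has
at least $e^{n(h-c/4)}$ partners $x$ satisfying $Q(\sigma,x)\ge\alpha$
and $h_R(x|J)\le h+c/4$.

Along a subsequence, with probability bounded below, such $\sigma$
have conditional probability at least some $c_0>0$ given $(G,J)$.
Counting partners, and using Lemmas~\ref{l:U} and \ref{l:chaos}, we
find
\[
c_0\,e^{n(h-c/4)}\le\sum_{x:\;h_R(x|J)\le h+c/4}
\Prob\big(Q(\sigma,x)\ge\alpha\,|\,G,J\big)\le e^{n(h+c/4-c+o(1))} .
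\]
This is impossible, and the claim is proved.

{\em Lower bound for $J^*$.}  By the claim, $\kappa$ is invariant
under multiplication by any $\tau$ having $\tau_a=1$ on all the checks
of the tree.  Working outwards from the root we can find $\tau$ with
$\tau_a=J^*_a/J_a$ for all $a$.  Set $\sigma''=\tau\sigma'$.  Its law
given the tree and $(J,\sigma,J^*)$ does not depend on the choice of
$\tau$, nor therefore on the root.  So $(J,\sigma,J^*,\sigma'')$ is a
process.

Multiplication by fixed signs preserves entropies.  By
Lemma~\ref{l:res}, $\sigma''$ is thus forgetful over $(J,\sigma,J^*)$,
with entropy $h$.  Its energy per node for the couplings $J^*$ is $u$.
Its magnetization is zero, because a single variable is not a
boundary.  When the empirical law is close enough to $\lambda$,
Proposition~\ref{p:ext} gives whp
\begin{equation}
\log Z_\eps(J^*)\ge n\,(h-\beta u-\eps/4).
\label{e:low}
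\end{equation}

{\em Upper bound for random signs.}  Take $R$ with
$h_R(\sigma|J)<h+\eps/8$ under $\lambda$.  Let $\mathcal{A}$ be the
set of $x$ with $h_R(x|J)\le h+\eps/8$ and $\beta\mathcal{H}_J(x)\ge
n(\beta u-\eps/8)$.  It contains $\sigma$ when the empirical law is
close to $\lambda$.  The probability that $\sigma\in\mathcal{A}$ while
$\mathcal{A}$ has Gibbs weight below $1/n$ is at most $1/n$.  Moreover
$J$ and $sJ^*$ whp differ on at most $2\nu n$ checks.  Bounding
$|\mathcal{A}|$ by Lemma~\ref{l:U}, we obtain
\begin{equation}
\log Z(sJ^*)\le n\,\big(h-\beta u+3\eps/8+o(1)\big).
\label{e:up}
\end{equation}
By the bounded differences inequality \cite{MCD}, the left side is whp
within $o(n)$ of its mean over $s$.  Then Eqs.~(\ref{e:low}) and
(\ref{e:up}) contradict Eq.~(\ref{e:bad}). \eop


\section{Conclusion and discussion}

The indifference of $p$-XORSAT to its right-hand side, which is exact
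below $\gamma_c$, survives above $\gamma_c$ in two forms.  For $p\ge3$
typical right-hand sides have the same GS energy up to $O(1)$, and for
$p\ge2$ no right-hand side is worse than a typical one by an extensive
amount.  Thus the signs can remove frustration, at an exponential cost
in probability, but they cannot add any at the extensive scale.

The bound on $Z_\eps$ says more.  For any couplings, the spin glass
value is already reached by configurations of vanishing magnetization.
For the $p$-spin ferromagnet this agrees with the glassy branch
predicted in Ref.~\cite{FMRWZ}.

Three questions remain open.  We have not identified the law of
$U-\bar U$, which the cavity picture suggests is a discrete Gumbel
law.  Our proof gives no rate for the $o(N)$ in
Theorem~\ref{t:worst}, whereas a Gumbel tail would suggest a gap of
order $\log N$ for $\pm1$ couplings and $p\ge3$.  Finally, the upper
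bounds of Theorem~\ref{t:law} hold on every hypergraph whose
hyperloops are extensive, while Theorem~\ref{t:worst} uses the
randomness of $G$.  We do not know whether the absence of small
hyperloops would suffice there too.


\appendix
\section{}

Here we prove Proposition~\ref{p:ext}.  Starting from a graph with too
few configurations, we shall rebuild it a batch of links at a time,
with small corrections which keep the number of configurations large.

Let $C$ be one plus the logarithm of the number of values of $b$.  Fix
a marking $b$ and condition on its types of depth $L$.  From now on
$\Prob$ and $\E$ refer to the uniform admissible matching.  By
Markov's inequality, apart from type lists of total probability
$e^{-a_nn/2}$, we have $\Prob(\mathcal{E})\le e^{-a_nn/2}$.  We assume
this, and we assume that the type frequencies are within $\eta$ of
those of $\lambda$.  It suffices to show, for suitable $L$ and $\eta$
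and large $n$, that
\begin{equation}
\Prob\big(|X_k|<e^{n(h-1/k)}\big)\le e^{-Cn},
\label{e:goal}
\end{equation}
since we can then sum over $b$.

For a partial admissible matching $\pi$ let
$Y_k(\pi)=\E[\,|X_k|\,|\,G\supset\pi]$.  We call $\pi$ {\em $k$-rich}
if
\[
Y_k(\pi)\ge e^{n(h-1/k)}\qquad\text{and}\qquad
\Prob(\mathcal{E}\,|\,G\supset\pi)\le e^{-kn}.
\]
The property becomes stronger as $k$ grows.

A {\em pattern} $\psi$ of radius $R\le L$ assigns spins to the ball of
radius $R$ in the type of each node.  It gives each half-link a {\em
label}, namely the spins on $B_R(e)$.  By the gluing property, the
configurations on $G$ correspond one to one to the patterns for which
$G$ joins only equal labels.

\subsection{The empty matching}

\begin{lemma}\label{l:start}
For every $k$ and every large enough $L$, the empty matching is
$k$-rich when $\eta$ is small and $n$ is large.
\end{lemma}

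\pf By Lemma~\ref{l:B} we may assume $\Phi_{k,L}\ge h-1/(2k)$.  Write
$o_\eta$ for errors which vanish when $n\to\infty$ and then
$\eta\to0$.  Consider the patterns of radius $k$ whose frequencies
within each node type are those of $\lambda$, up to rounding.  On
types which $\lambda$ does not charge we make a fixed arbitrary
choice.  The number of these patterns is
$\exp\{n[H(x_{B_k(o)}|\theta_o)+o_\eta]\}$.

By unimodularity, the numbers of half-links of each type and label on
the two sides agree up to $o_\eta n$.  Set the surplus half-links
aside.  The probability that all the others are joined with equal
labels is $\exp\{-n[\frac12\E\sum_{e\ni o}H(x_{B_k(e)}|\theta_e)
+o_\eta]\}$.  When this happens, the central spins form a
configuration $x$ whose true balls agree with the pattern at all but
$o_\eta n$ nodes.  So $x\in X_k$, and each pair $(G,x)$ comes from at
most $e^{o_\eta n}$ patterns.  We conclude that $Y_k(\emptyset)\ge
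e^{n(\Phi_{k,L}-o_\eta)}$. \eop

\subsection{Adding one batch of links}

Let $m_\theta$ be the number of half-links of type $\theta$ on either
side.  The formula $\mu_*(e)=1/(m\,m_\theta)$ defines a probability
law on admissible pairs, which gives mass $1/m$ to each half-link.
Fix $W\ge2$ and an integer $B\ge4W$, and set $\ell=\lfloor
m/B\rfloor$.

Given another law $\mu$ on admissible pairs, call a pair {\em heavy}
if $\mu(e)>W\mu_*(e)$.  For a sequence $f$ of $\ell$ pairs, let
$\pi+f$ be obtained by reading $f$ in order and adding each pair which
is not heavy and whose two half-links are still free.

\begin{lemma}\label{l:batch}
For all $k$ and $\eps>0$ there is $k'\ge k$, independent of $L$, such
that the following holds for $L\ge k'$ and large $n$.  Let $\pi$ be
$k'$-rich, let $\mu$ be any law, and let $f$ consist of independent
samples of $\mu$.  With probability at least $1-\eps$, one can change
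at most $\eps m$ terms of $f$ so that $\pi+f$ is $k$-rich.
\end{lemma}

\pf Let $\eps_1=\min\{1/(4k),\eps^2/(4D)\}$.  By Lemma~\ref{l:U} and
the continuity of the entropies of finite radius, we can choose $R\ge
k$ such that $|X_R|\le e^{n(h+\eps_1)}$ outside $\mathcal{E}$.  We use
patterns of radius $R$.  Let $P(\psi,\pi)$ be the probability, given
$G\supset\pi$, that $G$ joins only equal labels.  Then $Y_R(\pi)$ is
the sum of $P(\psi,\pi)$ over the patterns with frequencies within
$1/R$ of $\lambda$.  When it is not zero,
\begin{equation}
P(\psi,\pi)=\prod_\theta\frac{\prod_\alpha n_{\theta,\alpha}!}{n_\theta!},
\label{e:P}
\end{equation}
where $n_\theta$ counts the free half-links of type $\theta$ on one
side, and $n_{\theta,\alpha}$ those of label $\alpha$.

Let $\rho>0$ be small, depending on $R$, $W$ and $\eps_1$.  Let
$\omega_\theta$ be the $\lambda$-law of the label of a link given its
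type truncated at a depth $r$.  We choose $r\ge R$ so large that
$\omega_\theta$ is within $\rho^3$, in mean $L^1$ distance, of the law
given the whole tree and $b$.  We shall take $k'\ge r$.

Give a pair the weight $\mu/(W\mu_*)$ if it is not heavy, and 0
otherwise.  To each type with $n_\theta\ge\sqrt n$ we apply
Szemer\'edi's regularity lemma, in its form for weights in $[0,1]$
\cite{KS}.  It splits the free half-links on each side into classes of
nearly equal size, whose number is bounded in terms of $\rho$, so that
all but a fraction $\rho$ of the pairs of classes are {\em regular}.
In a regular pair, any two subsets of relative size at least $\rho$
have a mean weight within $\rho$ of that of the pair.  The remaining
types contain $o(n)$ free half-links.  Call a pattern {\em balanced}
if
\[
\sum_{\text{classes }\mathcal{C}}\ \sum_\alpha\Big|\,
\#\{\text{half-links of }\mathcal{C}\text{ with label }\alpha\}
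-|\mathcal{C}|\,\omega_\theta(\alpha)\Big|\le\rho^2m .
\]

{\em (a) Balanced patterns contribute at least
$\frac12e^{n(h-1/k')}$ to $Y_R(\pi)$.}  Suppose that $x\in X_{k'}$ has
an unbalanced pattern.  Then there are signs $z_{\mathcal{C}}(\alpha)$
such that
\begin{equation}
\sum_{\mathcal{C}}\sum_{y\in\mathcal{C}}\Big[z_{\mathcal{C}}(\text{label
of }y)-\sum_\alpha\omega_\theta(\alpha)z_{\mathcal{C}}(\alpha)\Big]
>\rho^2m .
\label{e:unbal}
\end{equation}
The number of choices for these signs is bounded as $n\to\infty$.
Each choice defines a marking $z$, which records at a node the
functions $z_{\mathcal{C}}$ of its half-links, with 0 for a half-link
in no class.  The number of values of $z$ depends only on $R$ and $D$.

There are $c>0$ and $R'$ such that, for large $k'$, the conditions
$x\in X_{k'}$ and Eq.~(\ref{e:unbal}) imply $h_{R'}(x|b,z)\le h-c$.
If not, compactness gives a limit process in which $(b,x)$ has law
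$\lambda$ and $h(x|b,z)\ge h$.  In this process the local sum in
Eq.~(\ref{e:unbal}) has mean at least $\rho^2$ per link.  By
Lemma~\ref{l:C} that mean is at most $2\rho^3$, a contradiction.

By Lemma~\ref{l:U}, the configurations with unbalanced patterns thus
contribute at most $e^{n(h-c+o(1))}+2^ne^{-k'n}$ to $Y_{k'}(\pi)$.
For large $k'$ this is less than $\frac12e^{n(h-1/k')}$.  Since
$X_{k'}\subset X_R$, claim (a) follows.

{\em (b) A balanced pattern has $\E_fP(\psi,\pi+f)\ge
e^{-\eps_1n}P(\psi,\pi)$.}  We may assume $P(\psi,\pi)>0$.  Write
$o_\rho$ for errors which vanish when $n\to\infty$ and then
$\rho\to0$, at fixed $R$ and $W$.  Call a class {\em fair} if its
label frequencies, and those of the free half-links of its type, are
within $\rho$ of $\omega_\theta$ in $L^1$.  The other classes contain
at most $2\rho m$ half-links.  Call a pair of classes {\em clean} if
it is regular, both classes are fair, and its mean weight is at least
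$\sqrt\rho$.  Call a sample {\em spoiled} if it is not heavy, both its
ends are free in $\pi$, and it lies in no clean pair.  Spoiled samples
have $\mu$-mass $O(W\sqrt\rho)$.

We define a second law for $f$.  At each step we sample $\mu$
conditioned not to be spoiled.  If the sample would not be added, we
keep it.  Otherwise it lies in a clean pair, and we replace it as
follows.  We draw a label $\alpha$ from $\omega_\theta$, conditioned
on $\omega_\theta(\alpha)\ge\sqrt\rho$.  We then sample $\mu$
conditioned to lie in the same pair of classes, with both ends
currently free and of label $\alpha$.  (If this is impossible we keep
the first sample.)

Under this law the following holds with probability $1-o(1)$.  Each
class $\mathcal{C}$ keeps half of its members free, since it is hit
with probability at most $(1+o_\rho)W|\mathcal{C}|/m$ per step and
$\ell\le m/(4W)$.  The labels drawn for it are independent, so their
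counts stay within $o(|\mathcal{C}|)$ of their nominal proportions.
Consequently, at all times, each label with
$\omega_\theta(\alpha)\ge\sqrt\rho$ makes up a fraction
$(1+o_\rho)\,\omega_\theta(\alpha)$ of the free part of every fair
class, and of the free part of its type.

On this event, regularity shows that the pairs with both labels
$\alpha$ carry a fraction $(1+o_\rho)\,\omega_\theta(\alpha)^2$ of the
weight of the free pairs.  A step which adds a pair of label $\alpha$
therefore has likelihood ratio $(1+o_\rho)/\omega_\theta(\alpha)$ with
respect to $\mu$.  By Eq.~(\ref{e:P}), the same step multiplies $P$ by
$n_\theta/n_{\theta,\alpha}=(1+o_\rho)/\omega_\theta(\alpha)$.  Any
other step has likelihood ratio $1+o_\rho$ and leaves $P$ unchanged.
So $P(\psi,\pi+f)/P(\psi,\pi)$ is at least $e^{-o_\rho m}$ times the
likelihood ratio of $f$.  Averaging under $\mu$ proves (b).

{\em (c) The set $\mathcal{E}$ stays negligible.}  A given set $A$ of
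pairs is the added set with probability at most $\prod_{e\in A}\ell
W\mu_*(e)\le W^m\,\Prob(A\subset G\,|\,G\supset\pi)$.  As $G$ has
$2^m$ subsets,
\[
\E_f\,\Prob(\mathcal{E}\,|\,G\supset\pi+f)\le(2W)^me^{-k'n}.
\]
For large $k'$ it follows that
$\Prob(\mathcal{E}\,|\,G\supset\pi+f)\le e^{-(k+1)n}$, except with
probability $e^{-2n}$.  In that case $Y_R(\pi+f)\le2e^{n(h+\eps_1)}$,
and in all cases $Y_R\le2^n$.

Take also $k'\ge1/\eps_1$.  Claims (a) and (b) give
$\E_fY_R(\pi+f)\ge\frac12e^{n(h-2\eps_1)}$.  With (c), this shows that
$\pi+f$ is $k$-rich with probability at least $e^{-4\eps_1n}$.  By the
bounded differences inequality, the Hamming distance from $f$ to this
event is whp at most $\sqrt{2\eps_1\ell n}+o(n)\le\eps m$. \eop

\subsection{Rebuilding a bad graph}

Let $\mathcal{B}$ be the set of admissible matchings with
$|X_k|<e^{n(h-1/k)}$, and suppose that $\Prob(\mathcal{B})>e^{-Cn}$.
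Choose $\zeta\in(0,1)$ so that changing $\zeta m$ links moves any
empirical law by at most $1/(2k)$ in $d_k$.  We shall find
$G\in\mathcal{B}$ and a $2k$-rich $\pi$ containing all but $\zeta m$
links of $G$.  Some completion $G'$ of $\pi$ then has
$|X_{2k}(G')|\ge e^{n(h-1/2k)}$.  Since $X_{2k}(G')\subset X_k(G)$,
this contradicts $G\in\mathcal{B}$.

Take $G$ uniform in $\mathcal{B}$, and list its links $e_1,\dots,e_m$
in a random order.  Let $\mu_i$ be the law of $e_{i+1}$ given
$e_1,\dots,e_i$, and let $I_i$ be the mean relative entropy of $\mu_i$
with respect to $\mu_*$.  We have
\[
I_i=\sum_\theta\frac{m_\theta}{m}\log(m\,m_\theta)-H(e_{i+1}|e_1,\dots,e_i).
\]
By exchangeability $I_i$ is nondecreasing.  The conditional entropies
add up to $\log|\mathcal{B}|+\log m!$, and $|\mathcal{B}|\ge
e^{-Cn}\prod_\theta m_\theta!$.  Hence $\sum_iI_i\le(2+CD)m$.  It
follows that $I_i\le K:=8(2+CD)/\zeta$ for $i\le(1-\zeta/8)m$.

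Choose $W\ge2$ with $(K+1)/\log W\le\zeta/8$.  For $i$ in this range,
$e_{i+1}$ and each later link are then heavy for $\mu_i$ with
probability at most $\zeta/8$.  Next choose $B\ge4W$ so that $1/B$ and
$3\sqrt{K/2B}$ are at most $\zeta/8$.  Cut the first $(1-\zeta/8)m$
links into batches of length $\ell$, dropping an incomplete last one.
There are at most $B$ batches.

Given its past, the batch following $e_i$ has all its marginals equal
to $\mu_i$.  Its mean relative entropy with respect to $\ell$
independent samples of $\mu_i$ is
$\sum_{j=i}^{i+\ell-1}(I_j-I_i)\le\ell(I_{i+\ell}-I_i)$.  These bounds
add up to at most $\ell K$.  Marton's inequality \cite{MAR} couples a
law of relative entropy $I$ to a product law on $\ell$ coordinates
with at most $\sqrt{\ell I/2}$ disagreements on average.  We thus
couple each batch to a sequence which, given everything before it,
consists of independent samples of $\mu_i$.  The mean total number of
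disagreements is at most $m\sqrt{K/2B}$.

Set $\eps=\zeta/(24B)$ and $k_B=2k$.  Going backwards, let $k_{j-1}$
be the number $k'$ which Lemma~\ref{l:batch} associates with $k_j$ and
$\eps$.  Only now choose $L\ge k_0$ and $\eta$, so that the empty
matching is $k_0$-rich by Lemma~\ref{l:start}.  Add the coupled
sequences one after another, correcting each as in
Lemma~\ref{l:batch}.  With probability at least $1-\zeta/24$ all the
corrections succeed, and the final $\pi$ is $2k$-rich.

Call a position {\em altered} if the coupling or a correction changed
it.  A link of $G$ can be missing from $\pi$ for four reasons only.
It comes after the last batch, or it is heavy, or its position is
altered, or it shares a half-link with a pair added at an altered
position.  Each such pair blocks at most two links of $G$.  The mean
number of missing links, counted on the event of success, is therefore
at most
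\[
m\Big[\frac\zeta8+\frac1B+\frac\zeta8+3\sqrt{\frac K{2B}}+3B\eps\Big]
\le\frac58\,\zeta m .
\]
With positive probability the construction succeeds and misses at most
$\zeta m$ links.  This gives the required $G$ and $\pi$, and proves
Eq.~(\ref{e:goal}). \eop


\end{document}
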